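\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Error structures and minimax superefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\noindent{\bf Abstract}
Bouleau and Chorro measure the accuracy of a parameter by a Dirichlet form built on the inverse of the Fisher information. This article determines where an estimator can beat this accuracy and still be locally asymptotically minimax. In a regular model of dimension $d$, with the quadratic loss given by the Fisher matrix, the sets on which this is possible are exactly the countable unions of sets of Assouad dimension less than $d-2$. We also bound the price of making an arbitrary estimator minimax. In logarithmic average over the sample size, the normalized risk increases by at most $2$ at every parameter, and this constant is optimal when $d\geq2$. Without averaging, wherever the gain in risk exceeds a given $D>2$, one can keep a gain $\gamma(D)>0$. Here $\gamma(D)/D\to1$ as $D\to\infty$, and $\gamma$ depends neither on the model nor on its dimension. This follows from a non-asymptotic James--Stein theorem for general subsets of $\R^d$.\\

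\textbf{Mathematical subject classification (2020):} 31C25, 62F12, 62C20, 62J07, 62B10, 28A80.\\

\textbf{Keywords:} Dirichlet forms, polar sets, Fisher information, superefficiency, Stein phenomenon, Assouad dimension.

\section{\textbf{Introduction}}
\subsection{\textbf{Intuitive notion of a free gain of accuracy}}

Suppose that $d$ physical constants $\theta=(\theta_1,\ldots,\theta_d)$ are measured $n$ times, with independent standard Gaussian errors. The sample mean has mean square error $d/n$, and we say that its normalized risk is $d$. Suppose also that a theory, which may be wrong, predicts that $\theta$ lies in a set $A$. One would like to be more accurate if the theory is right, and to lose nothing otherwise. When $A$ is an affine subspace of dimension $k$, two procedures are classical.\\
$\bullet$ One may project the sample mean on $A$ whenever it is close to $A$. This is Hodges' estimator. Its normalized risk tends to $k$ on $A$ but becomes unbounded near $A$.\\
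$\bullet$ If $d-k\geq3$, one may shrink the sample mean towards $A$ as James and Stein do \cite{JS}. The normalized risk is $k+2$ on $A$ and nowhere exceeds $d$.\\

Thus a gain of $d-k$ units can be obtained at the expense of the neighbouring parameters, and all of it but two units can be obtained for free. This computation uses the linear structure of $A$. For a general estimator, the set of parameters where accuracy is gained has no such structure, and may be fractal. Two questions follow. On which sets is a free gain possible? How much of the gain of an arbitrary estimator can be made free?

\subsection{\textbf{A tool from potential theory}}

Bouleau and Chorro \cite{BC} attach to a regular model on $\Theta\subset\R^d$, with Fisher matrix $J$ and \textit{a priori} law $\rho$, the form
\begin{equation}\label{form}
\mathcal{E}[F]=\frac12\int\Gamma[F]\,d\rho,\qquad\Gamma[F]=(\nabla F)^tJ^{-1}\nabla F.
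\end{equation}
When it is closable it defines an error structure. Their fundamental identification reads $J^{-1}$ as the accuracy with which $\theta$ can be known, and they ask for closer links between this form and asymptotic statistics.

The identification has exceptions, namely the points of superefficiency. By Le Cam's theorem \cite{LC} they form a Lebesgue null set. A Dirichlet form carries a finer notion of negligible set, that of polar set, for which the critical dimension is $d-2$. This suggests that the two units lost by James and Stein belong to the potential theory of (\ref{form}), and have nothing to do with linearity. We confirm this. Our models are regular, with invertible $J$ and independent observations, and our loss is the quadratic form $J(\theta)$.
\begin{itemize}
\item[1)] An estimator can be both locally asymptotically minimax and superefficient at every point of $A$ if and only if $A$ is a countable union of sets of Assouad dimension less than $d-2$ (theorem \ref{sets}). Such sets are polar when $\rho$ has a locally bounded density.
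\item[2)] Given an estimator and $D>2$, there is a locally asymptotically minimax estimator which gains at least
\begin{equation}\label{gamma}
\gamma(D)=\max\Big(\tfrac14e^{-44/(D-2)},\ D-50D^{2/3}\Big)
\end{equation}
wherever the first one gains more than $D$ (theorem \ref{repair}). This comes from a non-asymptotic result on the Gaussian mean. If a gain $D$ is possible on a set at the given noise level and at all larger ones, then a minimax rule gains $\gamma(D)$ on that set (theorem \ref{stein}).
\item[3)] In logarithmic average over $n$, any estimator can be made locally asymptotically minimax at the price of two units of risk, at all parameters simultaneously. For $d\geq2$ no smaller constant will do (theorem \ref{two}).
\end{itemize}

For $d\leq2$, the first statement says that minimax estimators are never superefficient. This is known from H\'ajek's work \cite{Ha} and the admissibility of the Gaussian mean. See \cite{vdV,Vo} for the history of superefficiency, and \cite{LP} for the Hodges phenomenon in model selection. For $d\geq3$, the closest results we know construct minimax rules for special targets: finitely many subspaces (George \cite{Ge}), smooth convex sets (Kuriki and Takemura \cite{KT}), and smooth restrictions of a parametric model (Hansen \cite{Hn}). The problem of doing well on a submodel under a bound on the maximal risk goes back to Hodges and Lehmann \cite{HL} and to Bickel \cite{Bi}. Potential theory entered estimation with Brown \cite{Br} and Stein \cite{St}, and Komaki \cite{Ko} used superharmonic functions of the Fisher metric at second order. Finally, the link between Hardy inequalities and the dimension of a set is known in analysis \cite{KZ,LT}, and it inspires section 4.1.

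\section{\textbf{Regular models and their Gaussian limit}}
\subsection{\textbf{Regular models.}}

We keep the hypotheses of \cite{BC}. The set $\Theta\subset\R^d$ is open. The laws $P_\theta$ are distinct and have positive densities $f(.,\theta)$, which are continuous in $\theta$. The map $\theta\mapsto\sqrt{f(.,\theta)}$ is continuously differentiable with values in $L^2$, with derivative $\phi$. The matrix $J=4\int\phi\phi^t$ is everywhere invertible. We put $|u|_\theta^2=u^tJ(\theta)u$, and $B_M$ denotes the closed Euclidean ball of centre $0$ and radius $M$.

\begin{definition}
An estimator is a sequence $T=(T_n)$ of $\R^d$-valued statistics, where $T_n$ is a function of an $n$-sample. Its normalized risk and its gain are
$$r_n(T,\theta)=n\,\E_\theta|T_n-\theta|_\theta^2,\qquad g(T,\theta)=d-\limsup_n r_n(T,\theta).$$
It is superefficient at $\theta$ if $g(T,\theta)>0$. It is locally minimax at $\theta$ if, for every $M$,
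$$\limsup_n\ \sup_{|\theta'-\theta|\leq M/\sqrt n}r_n(T,\theta')\leq d.$$
It is uniformly minimax if $\limsup_n\sup_Kr_n(T,.)\leq d$ for every compact $K\subset\Theta$.
\end{definition}

By the H\'ajek--Le Cam theorem \cite{Ha}, $d$ is the smallest possible constant in these two conditions. We shall use two classical facts.\\

\textbf{(R1)} (\cite{BKRW}, proposition 2.1.2.) Let
$$\Delta_n(\vartheta)=n^{-1/2}J(\vartheta)^{-1/2}\sum_{i\leq n}\frac{2\phi}{\sqrt f}(X_i,\vartheta).$$
Suppose that
\begin{equation}\label{local}
n_j\to\infty,\qquad\vartheta_j\to\vartheta\in\Theta,\qquad\sqrt{n_j}\,J(\vartheta)^{1/2}(\theta_j-\vartheta_j)\to h.
\end{equation}
Under $\vartheta_j$, the law of $\Delta_{n_j}(\vartheta_j)$ tends to $\mathcal{N}(0,Id)$, and the log-likelihood ratio of $\theta_j$ to $\vartheta_j$ is $h\cdot\Delta_{n_j}(\vartheta_j)-|h|^2/2+o_P(1)$. Consequently, under $\theta_j$, the law of $\Delta_{n_j}(\vartheta_j)$ tends to $\mathcal{N}(h,Id)$.

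\textbf{(R2)} For every compact $K\subset\Theta$ there are statistics $\tilde\theta_n$, with finitely many values in $K$, such that $P_\theta(\sqrt n|\tilde\theta_n-\theta|>x)\leq Ce^{-cx^2}$ for all $\theta\in K$, $n$ and $x\geq0$.\\

The second fact is due to Le Cam and Birg\'e (see \cite{Bg}), and we recall the argument. On $K$ the Hellinger and Euclidean distances are equivalent. Between two laws at Hellinger distance $a$ there is a test whose errors are at most $e^{-cna^2}$, uniformly on the Hellinger balls of radius $ca$ around them. Perform these tests on all pairs of a maximal $n^{-1/2}$-separated subset of $K$. Select a point which minimizes the largest distance to a point that beats it. If the selected point is farther than $x/\sqrt n$ from the point $\theta_0$ of the net nearest to $\theta$, then $\theta_0$ is beaten by a point at distance more than $x/\sqrt n$. For large $x$ a union bound concludes.

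\subsection{\textbf{The Gaussian experiment and the Cram\'er--Rao inequality.}}

Let $Z$ be a standard Gaussian vector of $\R^d$, and $\varphi_\tau$ the density of $\sqrt\tau Z$. A \emph{rule} is a Borel map $\delta:\R^d\to\R^d$. Its risk and its gain are
$$R_\delta(h)=\E|\delta(h+Z)-h|^2,\qquad G_\delta=d-R_\delta.$$
It is \emph{minimax} if $G_\delta\geq0$ everywhere. For a positive function $p$ we write $I(p)=\int|\nabla p|^2/p$. Two identities will be needed.\\

\textbf{(G1)} (Brown \cite{Br}.) For a finitely supported probability $\mu$,
$$\max_\delta\int G_\delta\,d\mu=I(\mu*\varphi_1).$$

\textbf{(G2)} (Stein \cite{St}.) If $m>0$ is smooth and $\log m$ has bounded first and second derivatives, the rule $y+\nabla\log m(y)$ has gain
$$\E\big[(|\nabla\log m|^2-2\Delta m/m)(h+Z)\big].$$

The next lemma bounds every gain function by the Dirichlet form. It is a version of the van Trees inequality.

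\begin{lemma}\label{CR}
There is $L=L(d)$ with the following property. If $G_\delta\geq-1$ on $B_{M+1}$, then $G_\delta$ is $L$-Lipschitz on $B_M$, and every Lipschitz function $u$ vanishing outside $B_M$ satisfies
\begin{equation}\label{hardy}
\int G_\delta\,u^2\leq4\int|\nabla u|^2.
\end{equation}
\end{lemma}

\textbf{Proof:} Let $\xi=\delta(h+Z)-h$ and $b(h)=\E\xi$. Then $\nabla R_\delta(h)=\E[|\xi|^2Z]-2b(h)$. For a unit vector $z$ we have $|z\cdot Z|\leq e^{z\cdot Z}+e^{-z\cdot Z}$, and
$$\E\big[|\xi|^2e^{\pm z\cdot Z-1/2}\big]=\E|\delta(h\pm z+Z)-h|^2\leq2(d+1)+2.$$
This bounds the gradient. Next, $\E[\xi\cdot Z]=d+\mathrm{div}\,b$, so that $\E|\xi-b-Z|^2\geq0$ reads $G_\delta\leq-|b|^2-2\,\mathrm{div}\,b$. Multiply by $u^2$, integrate by parts and use $4u\,b\cdot\nabla u-|b|^2u^2\leq4|\nabla u|^2$.\hfill$\Box$

\subsection{\textbf{Passing from one experiment to the other.}}

One direction is the usual asymptotic representation theorem.

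\begin{lemma}\label{down}
Let $n_j\to\infty$ and $\vartheta_j\to\vartheta\in\Theta$. Suppose that $r_{n_j}(T,\theta_j)$ is bounded for some sequence $(\theta_j)$ satisfying (\ref{local}). Then there are a subsequence and a rule $\delta$ such that, along this subsequence,
$$R_\delta(h)\leq\liminf r_{n_j}(T,\theta_j)$$
for every $h$ and every sequence $(\theta_j)$ satisfying (\ref{local}).
\end{lemma}

\textbf{Proof:} After a translation of $h$ we may assume that $r_{n_j}(T,\vartheta_j)$ is bounded. Along a subsequence, the pair $(\Delta_{n_j}(\vartheta_j),\sqrt{n_j}J(\vartheta)^{1/2}(T_{n_j}-\vartheta_j))$ converges in law under $\vartheta_j$ to some $(Z,W)$ with $W\in L^2$. By (R1) and Fatou's lemma, the lower limit is at least $\E[e^{h\cdot Z-|h|^2/2}|W-h|^2]$. Take $\delta(Z)=\E[W\mid Z]$ and apply Jensen's inequality.\hfill$\Box$\\

In the other direction, unrelated minimax rules, each given near one point, can be assembled into an estimator.

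\begin{proposition}\label{up}
Let $g_n:\Theta\to[0,d]$. Assume that for every compact $K\subset\Theta$ and all $M,\eta>0$, the following holds for large $n$. For each $\vartheta\in K$ there is a minimax rule $\delta$ such that
$$G_\delta(h)\geq g_n(\theta)-\eta\quad\mbox{whenever }\theta\in K\mbox{ and }h=\sqrt nJ(\vartheta)^{1/2}(\theta-\vartheta)\in B_M.$$
Then there is an estimator $T$, with each $T_n$ bounded, such that
\begin{equation}\label{att}
\limsup_n\ \sup_K\,\big(r_n(T,.)+g_n\big)\leq d\quad\mbox{for every compact }K\subset\Theta.
\end{equation}
\end{proposition}

\textbf{Proof:} Fix $K$ and a small $\eta$, and put $M=\eta^{-3/4}$. By lemma \ref{CR} and Ascoli's theorem, the risks of finitely many minimax rules approximate those of all the others on $B_M$. We project these rules on $B_M$, which reduces their risks there, and approximate them in $L^2$ by continuous maps. This gives a finite family $\mathcal F$ of continuous rules with values in $B_M$ such that, for every minimax $\delta$, some $\delta'\in\mathcal F$ has $R_{\delta'}\leq R_\delta+\eta$ on $B_M$. Let $\delta_{\vartheta,n}\in\mathcal F$ be associated in this way to the rule given by the hypothesis.

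Compute the statistic $\tilde\theta$ of (R2) from $\lceil\eta n\rceil$ observations. With the $n'$ remaining ones, set
$$T_n=\tilde\theta+(n'J(\tilde\theta))^{-1/2}\,\delta_{\tilde\theta,n}\big(\Delta_{n'}(\tilde\theta)\big).$$
Let $\theta\in K$ and $h=\sqrt nJ(\tilde\theta)^{1/2}(\theta-\tilde\theta)$. Since $\mathcal F$ is finite, (R1) shows that on $\{|h|\leq M\}$ the normalized risk given $\tilde\theta$ is
$$\frac{R_{\delta_{\tilde\theta,n}}(\sqrt{1-\eta}\,h)}{1-\eta}+o(1)\leq\frac{d-g_n(\theta)+2\eta+L\eta M}{1-\eta}+o(1),$$
uniformly in $\theta$ and $\tilde\theta$. On $\{|h|>M\}$ the normalized loss is at most $C_K|h|^2$. By (R2), this event contributes at most $C_KM^{-6}\E|h|^8=O(\eta^{1/2})$. Hence the upper limit in (\ref{att}) is at most $d+O_K(\eta^{1/4})$. A diagonal choice, in which $K$ increases to $\Theta$ and $\eta$ tends to $0$, completes the proof.\hfill$\Box$\\

When (\ref{att}) holds we say that $(g_n)$ is \emph{attainable}. The estimator is then uniformly minimax. The sequence $g_n=0$ is attainable, and attainable sequences form a convex set, since the risk is a convex function of the estimator.

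Let $A$ be relatively compact in $\Theta$. A \emph{microset} of $A$ is a Kuratowski limit $S$ of sets $\lambda_jJ(\vartheta)^{1/2}(A-\vartheta_j)$, where $\lambda_j\to\infty$ and $\vartheta_j\to\vartheta\in\Theta$. This means that every point of $S$ is a limit of points of these sets, and that all their cluster points are in $S$. Every sequence of sets has a subsequence converging in this sense.

\begin{corollary}\label{micro}
a) Let $g\in[0,d]$. If for every microset $S$ of $A$ there is a minimax rule with gain at least $g$ on $S$, then the constant sequence $g\mathbf 1_A$ is attainable.

b) If the functions $g^{(1)}\leq g^{(2)}\leq\ldots$ are attainable as constant sequences, some uniformly minimax estimator has gain at least $\sup_Ng^{(N)}$ everywhere.
\end{corollary}

\textbf{Proof:} a) Suppose that the hypothesis of proposition \ref{up} fails along $(n_j,\vartheta_j)$. We may assume that $\sqrt{n_j}J(\vartheta_j)^{1/2}(A-\vartheta_j)$ converges to a microset $S$. The points of these sets which lie in $B_M$ are then at distance $o(1)$ from $S$. The rule attached to $S$ has a nonnegative Lipschitz gain, which gives a contradiction.

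b) If $T^{(N)}$ attains $g^{(N)}$, take $T_n=T_n^{(N(n))}$ with $N(n)\to\infty$ slowly enough.\hfill$\Box$

\section{\textbf{Shrinkage towards an arbitrary set}}
\subsection{\textbf{The Gaussian case.}}

Estimating a point of $tS$ with unit noise amounts to estimating a point of $S$ with noise $1/t$. The hypothesis below thus concerns the given noise level and the larger ones.

\begin{theorem}\label{stein}
Let $S\subset\R^d$ and $D>2$. Suppose that for every $t\in\,]0,1]$ some rule has gain at least $D$ on $tS$. Then some minimax rule has gain at least $\gamma(D)$ on $S$, where $\gamma$ is given by (\ref{gamma}).
\end{theorem}

\textbf{Proof:} \textit{Step 1: duality.} Write $\gamma=\gamma(D)$. The rules with $R_\delta(0)\leq d$ form a weakly compact subset of $L^2(\varphi_1;\R^d)$. Each map $\delta\mapsto R_\delta(h)$ is convex and, by Fatou's lemma, lower semicontinuous. So it is enough to satisfy $G_\delta\geq\gamma\mathbf 1_S$ on an arbitrary finite set. For this we may use only rules with values in its convex hull. By the minimax theorem and (G1), it is enough to show that
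\begin{equation}\label{dual}
I(\mu*\varphi_1)\geq\gamma\,\mu(S)
\end{equation}
for every finitely supported probability $\mu$ with $\mu(S)>0$.

Let $F$ be the set of atoms of $\mu$ in $S$. For a probability $\pi$ on $F$ and $\tau\geq1$, put
$$p_\tau=\pi*\varphi_\tau,\qquad q_\tau=\mu*\varphi_\tau,\qquad v_\tau=\log(q_\tau/p_\tau),$$
$$i(\tau)=I(p_\tau),\qquad j(\tau)=\int|\nabla v_\tau|^2p_\tau.$$
The hypothesis with $t=\tau^{-1/2}$ and (G1) give
\begin{equation}\label{hyp}
i(\tau)\geq D/\tau.
\end{equation}
The functions $i$ and $\tau\mapsto I(q_\tau)$ are nonincreasing. The heat equation gives de Bruijn's identities
\begin{equation}\label{bruijn}
\frac d{d\tau}\int p_\tau\log p_\tau=-\frac{i(\tau)}2,\qquad\frac d{d\tau}\int p_\tau v_\tau=\frac{j(\tau)}2,
\end{equation}
and the first one also holds for $q$. All these densities are finite Gaussian mixtures, so the differentiations and integrations by parts are legitimate.\\

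\textit{Step 2: choice of a law and of a noise level.} Consider
$$\Xi(\pi,\tau)=\int p_\tau v_\tau-\log\tau.$$
This function is continuous, and $\Xi\leq-\log\tau$ by Jensen's inequality. It therefore reaches its maximum $\log x$ at some $(\pi,\tau_0)$. Comparing with the law $\mu(.\mid S)$ and $\tau=1$, we get $x\geq\mu(S)$.

We now contract the space by the factor $\tau_0^{-1/2}$ and divide $\mu$ by $x\tau_0$, keeping the same notations. Inequality (\ref{hyp}) is preserved. The maximum of $\Xi$ over $\tau\geq1$ becomes $0$ and is reached at $(\pi,1)$. The new value $\lambda$ of $I(q_1)$ is the old value of $I(q_{\tau_0})/x$, which is at most the old value of $I(q_1)/\mu(S)$. So (\ref{dual}) will follow from $\lambda\geq\gamma$.

Let $V$ have law $\pi$, let $W$ be an independent Brownian motion, and let $Y_\tau=V+W_\tau$. The derivative of $\Xi(.,1)$ with respect to the weight of an atom $a$ is $\E v_1(a+W_1)-1$. It takes the same value at all the atoms of $\pi$, and $\Xi(\pi,1)=0$. Together with optimality in $\tau$, this gives
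\begin{equation}\label{opt}
\E[v_1(Y_1)\mid V]=0,\qquad\int_1^\tau j\leq2\log\tau,\qquad j(1)\leq2.
\end{equation}

\textit{Step 3: comparison of the entropy productions of $p$ and $q$.} For $1\leq\sigma<\tau$ put
$$v=v_1(Y_1),\qquad U=\log q_\sigma(Y_\sigma)-\log q_\tau(Y_\tau).$$
Under the finite measure $e^v\,d\mathbb P$, the process $(Y_t)_{t\geq1}$ is a Brownian motion with marginal densities $q_t$. Hence
$$\E[e^vU]=\frac12\int_\sigma^\tau I(q_t)\,dt\leq\frac\lambda2(\tau-\sigma),\qquad\E[e^ve^{-U}]=\int q_\tau=\E[e^v].$$
Since $U-1+e^{-U}\geq(U-1)_+$ and $e^v\geq1+v$, it follows that
$$\frac\lambda2(\tau-\sigma)\geq\E[(1+v)(U-1)_+]\geq\E U-1+\E[v\,(U-1)_+].$$
By (\ref{bruijn}), $\E U=\frac12\int_\sigma^\tau(i-j)$.

To bound the last term, condition on $V$ and on $(W_t-W_1)_{t\geq1}$. Then $v$ and $U$ are functions of $W_1$, and $v$ is centered by (\ref{opt}). The Gaussian Poincar\'e inequality gives
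$$\big|\E[v\,(U-1)_+]\big|\leq\sqrt{j(1)}\ \big\|\nabla\log q_\sigma(Y_\sigma)-\nabla\log q_\tau(Y_\tau)\big\|_{L^2(\mathbb P)}.$$
We have $\log q=\log p+v_\cdot$ and $\E[\nabla\log p_\sigma(Y_\sigma)\mid Y_\tau]=\nabla\log p_\tau(Y_\tau)$. The norm is therefore at most $\sqrt{i(\sigma)-i(\tau)}+\sqrt{j(\sigma)}+\sqrt{j(\tau)}$. We obtain an inequality in which the dimension does not appear:
\begin{equation}\label{key}
\int_\sigma^\tau(i-j-\lambda)\leq2+2\sqrt2\,\Big(\sqrt{i(\sigma)-i(\tau)}+\sqrt{j(\sigma)}+\sqrt{j(\tau)}\Big).
\end{equation}

\textit{Step 4: a differential inequality.} Let $0<w\leq1$ and $\tau>1+w$, and assume that
$$j(\tau)\leq6,\qquad\lambda\leq D/\tau.$$
Put $H(\sigma)=\int_\sigma^\tau(i-\lambda)-2\log\tau-9$. By (\ref{hyp}), $-H'(\sigma)\geq i(\sigma)-i(\tau)\geq0$. By (\ref{opt}) and (\ref{key}), $H\leq2\sqrt2(\sqrt{-H'}+\sqrt j)$.

Suppose that $H_0=H(1+w)>8$. On $[1,1+w]$ we then have $H\geq H_0$ and $1\leq16(j-H')/H^2$. Integrating over this interval gives
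$$w\leq\frac{32w}{H_0^2}+\frac{16}{H_0}\leq\frac w2+\frac{16}{H_0}.$$
So $H_0\leq32/w$ in all cases, and
\begin{equation}\label{final}
\int_{1+w}^\tau\Big(\frac D\sigma-\lambda\Big)d\sigma\leq2\log\tau+\frac{41}w.
\end{equation}

First take $w=D^{-1/3}$. By (\ref{opt}) there is $\tau\in[1+2w,1+3w]$ with $j(\tau)\leq6$. Either $\lambda>D/\tau$, or (\ref{final}) gives $w(D/\tau-\lambda)\leq47/w$. In both cases
$$\lambda\geq D-3Dw-47w^{-2}=D-50D^{2/3}.$$

Next take $w=1$ and $\tau_1=2e^{44/(D-2)}$. There is $\tau\in[\tau_1,2\tau_1]$ with $j(\tau)\leq6$. Either $\lambda>D/\tau$, or (\ref{final}) gives
$$\lambda\tau\geq(D-2)\log(\tau/2)-2\log2-41\geq1.$$
In both cases $\lambda\geq1/(2\tau_1)$. Hence $\lambda\geq\gamma$.\hfill$\Box$\\

\textbf{Remarks A:} \textbf{i)} If $S$ is star-shaped, the hypothesis for $t=1$ implies all the others. This covers convex sets, sets of sparse vectors and sets of matrices of low rank. If such a set has minimax risk $d-D$ with $D>2$, some rule has risk at most $d-\gamma(D)$ on it and at most $d$ everywhere.

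\textbf{ii)} In general the case $t=1$ is not enough. On a lattice of large mesh, the nearest point rule gains almost $d$. Yet lemma \ref{CR}, applied to cut-off functions of large balls, shows that no minimax rule has a uniformly positive gain on a lattice.

\textbf{iii)} The condition $D>2$ is sharp. A subspace of codimension $2$ satisfies the hypothesis with $D=2$. By lemma \ref{series} below, no minimax rule has a uniformly positive gain on it.\hfill$\Box$

\subsection{\textbf{The regular case.}}

An estimator is defined for all sample sizes. This supplies exactly the family of rules that theorem \ref{stein} requires.

\begin{theorem}\label{repair}
In a regular model, let $T$ be any estimator and let $D>2$. There is a uniformly minimax estimator $T^*$ such that $g(T^*,\theta)\geq\gamma(D)$ at every $\theta$ where $g(T,\theta)>D$.
\end{theorem}

\textbf{Proof:} We may assume that $D<d$. Let $(K_N)$ be an increasing sequence of compact sets with union $\Theta$, and put
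$$A_N=\{\theta\in K_N\mid r_n(T,\theta)\leq d-D\mbox{ for all }n\geq N\}.$$
These sets increase, and their union contains $\{g(T,.)>D\}$. Let $S$ be a nonempty microset of $A_N$, obtained with factors $\lambda_j$. Lemma \ref{down} with $n_j=\lfloor t^2\lambda_j^2\rfloor$ provides a rule with gain at least $D$ on $tS$. By theorem \ref{stein} and corollary \ref{micro} a), $\gamma(D)\mathbf 1_{A_N}$ is attainable. We conclude by corollary \ref{micro} b).\hfill$\Box$

\section{\textbf{The sets of free superefficiency}}

The Assouad dimension of a nonempty set $A\subset\R^d$ is the infimum of the $\alpha\geq0$ with the following property: for some $C$ and all $0<r<R$, the part of $A$ in any ball of radius $R$ can be covered by $C(R/r)^\alpha$ balls of radius $r$. It dominates the Hausdorff dimension. We give the empty set the dimension $-\infty$.

\subsection{\textbf{A capacity estimate.}}

For a nonempty set $S\subset B_1$, let $S^r$ be its open $r$-neighbourhood, $|S^r|$ the volume of the latter, and
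$$a_k(S)=\frac1{4^k\,|S^{2^{-k}}|}.$$

\begin{lemma}\label{series}
For every $g>0$ there is $c=c(d,g)\in\,]0,1[$ with the following property. Let $k\geq1$. If a rule has gain at least $g$ on $2^kS$ and at least $-c2^{-kd}$ on $B_{2^{k+2}}$, then
$$a_k(S)\geq c\sum_{i=0}^{k-1}a_i(S).$$
\end{lemma}

\textbf{Proof:} Write $a_i=a_i(S)$ and $s=\sum_{i<k}a_i$. Let $u_i$ be equal to $1$ on $S^{2^{-i-1}}$, to $0$ outside $S^{2^{-i}}$, and affine in the distance to $S$ in between. Then $\int|\nabla u_i|^2\leq4/a_i$, and these gradients are carried by disjoint sets. The function $u=s^{-1}\sum_{i<k}a_iu_i$ equals $1$ on $S^{2^{-k}}$ and vanishes outside $B_2$. After a change of scale, (\ref{hardy}) gives
$$4^k\int G_\delta(2^kx)u(x)^2dx\leq4\int|\nabla u|^2\leq\frac{16}s.$$
Let $\kappa=\min(1,g/2L)$. Then $G_\delta(2^kx)\geq g/2$ on $S^{\kappa2^{-k}}$. A maximal $2r$-separated subset of $S$ shows that $|S^{\kappa r}|\geq(\kappa/3)^d|S^r|$. Moreover $2^{-kd}|B_2|\leq2^d|S^{2^{-k}}|$. The left-hand side is therefore at least $\big(\frac g2(\kappa/3)^d-2^dc\big)/a_k$, and the result follows for $c$ small enough.\hfill$\Box$

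\subsection{\textbf{Characterization.}}

\begin{theorem}\label{sets}
In a regular model of dimension $d$, the following properties of a set $A\subset\Theta$ are equivalent.
\begin{itemize}
\item[1)] Some estimator is both locally minimax and superefficient at every point of $A$.
\item[2)] $A$ is a countable union of sets of Assouad dimension less than $d-2$.
\item[3)] Some uniformly minimax estimator is superefficient at every point of $A$.
\end{itemize}
\end{theorem}

\textbf{Proof:} The implication 3) $\Rightarrow$ 1) is clear.

1) $\Rightarrow$ 2). Fix a compact $K\subset\Theta$ and $g>0$. Take $c$ from lemma \ref{series}, define $\beta>0$ by $2^\beta=1+c$, and let $m$ be an integer to be chosen. Let $A_N$ be the set of $\theta\in K$ such that, for all $n\geq N$,
$$r_n(T,\theta)\leq d-g,\qquad r_n(T,\theta')\leq d+c2^{-md}\ \mbox{ whenever }\sqrt n\,|\theta'-\theta|_\theta\leq2^{m+3}.$$
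Whatever $m$ is, these sets cover $A\cap K\cap\{g(T,.)>g\}$. So it is enough to choose $m$ for which they all have Assouad dimension less than $d-2$.

Let $S$ be the intersection with $B_1$ of a microset of $A_N$, obtained with factors $\lambda_j$ and centres $\vartheta_j\in A_N$. For $k=1,\ldots,m$, lemma \ref{down} with $n_j=\lfloor4^k\lambda_j^2\rfloor$ gives a rule to which lemma \ref{series} applies. By induction,
$$a_m(S)\geq c(1+c)^{m-1}/|B_2|.$$
Hence $S$ is covered by $C2^{m(d-2-\beta)}$ balls of radius $2^{-m}$, with $C=C(d,g)$.

This holds for all such microsets, and the norms $|.|_\theta$, $\theta\in K$, are uniformly equivalent. By compactness there is therefore $r_0>0$ such that, for $r\leq r_0$ and $\theta\in A_N$, the set $A_N\cap B(\theta,r)$ is covered by $C'2^{m(d-2-\beta)}$ balls of radius $2^{-m}r$ centered in $A_N$. Here $C'$ depends only on $d$, $g$ and $K$. Choose $m$ with $C'\leq2^{m\beta/2}$, and iterate the covering. Since $A_N$ is bounded, its Assouad dimension is at most $d-2-\beta/2$. If this number is negative, fewer than one ball is needed, so $A_N$ is empty.

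2) $\Rightarrow$ 3). We may assume that $d\geq3$ and that $A=\bigcup_iA_i$, where $A_i$ is relatively compact in $\Theta$ and has Assouad dimension less than some $\alpha_i<d-2$. Let $S$ be a nonempty microset of $A_i$, and $S'$ a maximal $1$-separated subset of $S$. Every ball of radius $R\geq1$ contains at most $C_iR^{\alpha_i}$ points of $S'$, with $C_i$ independent of $S$. Consequently
$$m(y)=\sum_{a\in S'}(1+|y-a|^2)^{1-d/2}$$
is bounded by a constant $C_i'$ independent of $S$. Moreover
$$-\Delta m(y)=d(d-2)\sum_{a\in S'}(1+|y-a|^2)^{-1-d/2}.$$
The first two derivatives of each term of $m$ are bounded by a constant multiple of that term, so (G2) applies. The rule $y+\nabla\log m(y)$, which is a multiple shrinkage rule in the sense of George \cite{Ge}, is thus minimax. Its gain on $S$ is at least
$$g_i=\min\Big(1,\ \frac{2d(d-2)}{C_i'}\,\E\big(1+(1+|Z|)^2\big)^{-1-d/2}\Big)>0.$$
By corollary \ref{micro} a) and convexity, $\sum_{i\leq N}2^{-i}g_i\mathbf 1_{A_i}$ is attainable for every $N$. Corollary \ref{micro} b) gives 3).\hfill$\Box$

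\subsection{\textbf{From the error calculus point of view.}}

Assume hypothesis (E) of \cite{BC}, that is, the form (\ref{form}) is finite and closable on the Lipschitz functions of class $C^1$. The capacity of a set is the infimum of $\|F\|_{L^2(\rho)}^2+\mathcal E[F]$ over the $F$ of the domain with $F\geq1$ almost everywhere on a neighbourhood of that set. The sets of zero capacity are called polar, and they are stable under countable unions.

\begin{corollary}
Under hypothesis (E), suppose that $\rho$ has a locally bounded density. If $T$ is locally minimax at every point, then $\limsup_nr_n(T,\theta)=d$ outside a polar set.
\end{corollary}

\textbf{Proof:} By theorem \ref{sets}, it is enough to consider a relatively compact set of Assouad dimension less than some $\alpha<d-2$. Its $r$-neighbourhood has volume $O(r^{d-\alpha})$. A smooth cut-off at scale $r$ shows that its capacity is $O(r^{d-2-\alpha})$, hence zero.\hfill$\Box$\\

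\textbf{Remarks B:} \textbf{i)} For minimax estimators, the risk predicted by the fundamental identification thus cannot be improved outside a polar set. This fails for general estimators. Hodges' construction improves it on a hyperplane, which is not polar when $\rho$ has a positive continuous density.

\textbf{ii)} Condition 2) does not involve the model. It is satisfied by every self-similar set of dimension less than $d-2$ with the open set condition. It is stronger than polarity, since it excludes the subspaces of dimension $d-2$.\hfill$\Box$

\section{\textbf{Potentials as \textit{a priori} laws}}

The sum $\sum_{n\leq N}r_n(T,\theta)/n$ is the total quadratic error made along the first $N$ observations. For this criterion the constant of James and Stein holds in complete generality.

\subsection{\textbf{A measure attached to an estimator.}}

We first show that an estimator can be accurate only where a certain measure is large. The idea comes from the coding approach to superefficiency of Rissanen \cite{Ri} and of Barron and Hengartner \cite{BH}.

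We use the following identity of Guo, Shamai and Verd\'u \cite{GSV}. Let $V$ be a bounded random vector independent of $Z$, and $\mathcal I(t)$ the mutual information of $V$ and $\sqrt tV+Z$. Then $2\mathcal I'(t)$ is equal to the nonincreasing function
$$\mathrm{mmse}(t)=\E\big|V-\E[V\mid\sqrt tV+Z]\big|^2.$$

\begin{lemma}\label{kraft}
For every estimator $T$ there is a finite measure $\nu$ on $\Theta$ such that, for every $\theta\in\Theta$ and every $n_0\geq1$,
$$-2\log\nu\big(B(\theta,N^{-1/2})\big)\leq\sum_{n=n_0}^N\frac{r_n(T,\theta)}n+o(\log N).$$
\end{lemma}

\textbf{Proof:} Fix a closed cube $Q\subset\Theta$ and an integer $b\geq2$. Divide $Q$ repeatedly into $b^d$ equal closed cubes. For a cube $C$ of generation $k+1$, put
$$\ell(C)=\inf_{\theta\in C}\ \frac12\sum_{b^{2k}\leq n<b^{2k+2}}\frac{r_n(T,\theta)}n.$$
We claim that for large $k$ the children $C$ of any cube of generation $k$ satisfy
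\begin{equation}\label{kr}
\sum_Ce^{-\ell(C)}\leq\kappa_Q,
\end{equation}
where $\kappa_Q\geq1$ does not depend on $b$.

We may assume that the sum is positive. Let $\pi_C$ be the probability proportional to $e^{-\ell(C)}$, and let $\theta_C\in C$ achieve the infimum within $1$. Let $\vartheta$ be the centre of the parent cube, and let $V=b^kJ(\vartheta)^{1/2}(\theta_C-\vartheta)$, where $C$ is drawn according to $\pi$. With $t=nb^{-2k}\in[1,b^2]$, we have
$$\sum_C\pi_C\,r_n(T,\theta_C)\geq t\,\mathrm{mmse}(t)-o(1)$$
as $k\to\infty$, uniformly in $n$ and in the parent cube. Indeed, along a sequence violating this we may assume that $t$, $\vartheta$, the $b^d$ weights and the $b^d$ values of $V$ converge. The risk at a child of weight at least $b^{-d}$ stays bounded. Lemma \ref{down} would then give a rule better than the Bayes rule of the limit law.

Dividing by $2n$ and summing over $n$, we get
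$$1+\sum_C\pi_C\,\ell(C)\geq\mathcal I(b^2)-\mathcal I(1)-o(1).$$
Now $\mathcal I(1)\leq\E|V|^2/2=O_Q(1)$. From $bV+Z$ one can estimate the index of $C$ in $\mathbb Z^d$ with mean square error $O_Q(1)$. The conditional entropy of $C$ is therefore $O_Q(1)$, and
$$\mathcal I(b^2)\geq-\sum_C\pi_C\log\pi_C-O_Q(1)=\sum_C\pi_C\,\ell(C)+\log\sum_Ce^{-\ell(C)}-O_Q(1).$$
This proves (\ref{kr}).

Define a probability $\nu_{Q,b}$ on $Q$ by sharing the mass of each cube among its children. We share it equally in the first generations. Once (\ref{kr}) holds, we give to $C$ a fraction at least $\frac12\max(b^{-d},e^{-\ell(C)}/\kappa_Q)$. Let $\theta\in Q$, and follow nested cubes containing $\theta$ until one of them lies in $B(\theta,N^{-1/2})$. We use the second lower bound for the generations whose block of sample sizes lies in $[n_0,N]$. We use the first one for the other generations, whose number is bounded. This gives
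$$-2\log\nu_{Q,b}\big(B(\theta,N^{-1/2})\big)\leq\sum_{n=n_0}^N\frac{r_n(T,\theta)}n+\frac{\log(2\kappa_Q)}{\log b}\log N+O(1).$$
Let $\nu$ be a sum of the $\nu_{Q,b}$ with positive summable weights, over all $b$ and over countably many cubes covering $\Theta$.\hfill$\Box$

\subsection{\textbf{The price of minimaxity.}}

\begin{theorem}\label{two}
a) In a regular model, for every estimator $T$ there is a uniformly minimax estimator $T^*$ such that, for every $\theta\in\Theta$ and every $n_0\geq1$,
$$\sum_{n=n_0}^N\frac{r_n(T^*,\theta)}n\leq\sum_{n=n_0}^N\frac{r_n(T,\theta)}n+(2+o(1))\log N.$$

b) In every regular model of dimension $d\geq2$, this statement becomes false if $2$ is replaced by a smaller constant.
\end{theorem}

\textbf{Proof:} a) For $d\leq2$, take the estimator of proposition \ref{up} with $g_n=0$. Suppose now that $d\geq3$.

Let $m$ be a positive superharmonic function on $\R^d$. Its averages over concentric balls decrease with the radius, so
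\begin{equation}\label{growth}
\int_{B(y,R)}m\leq R^d\int_{B(y,1)}m\qquad(y\in\R^d,\ R\geq1).
\end{equation}
Take $m$ as an improper \textit{a priori} density for $h$. By (\ref{growth}), the posterior moments of $h-y$ given the observation $y$ are bounded, uniformly in $y$ and $m$. The posterior mean is
$$\delta_m(y)=y+\nabla\log(m*\varphi_1)(y).$$
Since $m*\varphi_1$ is superharmonic, this rule is minimax by (G2), as Stein observed \cite{St}.

Let $\nu$ be given by lemma \ref{kraft}. For $\theta\in\Theta$ and a positive definite matrix $\Sigma$, put
$$m_{\theta,\Sigma}(u)=\int|u-\Sigma^{1/2}(a-\theta)|^{2-d}\,d\nu(a),$$
and let $\varrho(\theta,\Sigma)\in[0,d]$ be the risk at $0$ of the corresponding rule. We claim that for arbitrary sequences,
\begin{equation}\label{cont}
O_j=\Sigma_j^{1/2}(\Sigma_j')^{-1/2}\to Id\quad\Longrightarrow\quad\varrho(\theta_j,\Sigma_j)-\varrho(\theta_j,\Sigma_j')\to0.
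\end{equation}
Indeed, $m_{\theta_j,\Sigma'_j}(u)=(1+o(1))\,m_{\theta_j,\Sigma_j}(O_ju)$ uniformly in $u$. Divide both densities by $\int_{B_1}m_{\theta_j,\Sigma_j}$. By (\ref{growth}), every subsequence has a further subsequence along which they converge vaguely to the same nonzero measure, with uniform polynomial growth. The two rules then have the same pointwise limit, and dominated convergence gives (\ref{cont}).

The rule attached to $m_{\vartheta,nJ(\vartheta)}$ has risk $\varrho(\theta,nJ(\vartheta))$ at the point $\sqrt nJ(\vartheta)^{1/2}(\theta-\vartheta)$. By (\ref{cont}) and proposition \ref{up}, the sequence
$$g_n(\theta)=d-\varrho(\theta,nJ(\theta))$$
is attainable. Let $T^*$ attain it.

Fix $\theta$, write $m=m_{\theta,J(\theta)}$, and put
$$k(t)=-\E\log\int e^{\sqrt tZ\cdot u-t|u|^2/2}\,m(u)\,du.$$
Let $\langle.\rangle$ denote the mean under the probability proportional to the integrand. Gaussian integration by parts gives $\E[Z\cdot\langle u\rangle]=\sqrt t\,\E[\langle|u|^2\rangle-|\langle u\rangle|^2]$. We recover the identity of Brown, George and Xu \cite{BGX}:
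$$k'(t)=\frac12\E|\langle u\rangle|^2=\frac{\varrho(\theta,tJ(\theta))}{2t}.$$
On the ball $|u|\leq t^{-1/2}$ we have $m\geq c_\theta\,t^{(d-2)/2}\,\nu(B(\theta,t^{-1/2}))$. By Jensen's inequality,
$$k(t)\leq-\log\int e^{-t|u|^2/2}m(u)\,du\leq\log t-\log\nu\big(B(\theta,t^{-1/2})\big)+O(1).$$
Using (\ref{cont}) to compare the sum with the integral, we conclude that
$$\sum_{n=n_0}^N\frac{r_n(T^*,\theta)}n\leq2k(N)+o(\log N)\leq(2+o(1))\log N-2\log\nu\big(B(\theta,N^{-1/2})\big).$$
Lemma \ref{kraft} gives a).\\

b) Let $\Pi$ be an affine subspace of dimension $d-2$ meeting $\Theta$. Let $B\subset\Theta$ be a closed ball of $\Pi$, equipped with its Lebesgue measure (a point mass if $d=2$). The submodel $\Pi\cap\Theta$ is regular. Proposition \ref{up} applied to it gives an estimator $T$ with finite risks and $\limsup_nr_n(T,.)\leq d-2$ on $B$. If $d=2$ we take $T$ constant.

Let $T^*$ be uniformly minimax, let $g>0$, and put $E_n=\{\theta\in B\mid r_n(T^*,\theta)\leq d-g\}$. Fix $k\geq1$. Let $S$ be the intersection with $B_1$ of a limit of sets
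$$2^{-k}\sqrt{n_j}\,J(\vartheta_j)^{1/2}(E_{n_j}-\vartheta_j),\qquad\vartheta_j\in E_{n_j},\quad n_j\to\infty.$$
Since $S$ lies in a subspace of dimension $d-2$, all the $a_i(S)$ are bounded below by a positive constant depending only on $d$. Lemmas \ref{down} and \ref{series} give $|S^{2^{-k}}|\leq C4^{-k}/k$, with $C$ independent of $k$.

Hence, for large $n$, the set $E_n$ fills a fraction $O(1/k)$ of each set
$$\{\theta\in\Pi\mid\sqrt n\,|\theta-\vartheta|_\vartheta\leq2^k\},\qquad\vartheta\in E_n.$$
We cover $E_n$ by such sets with bounded overlap, and then let $k\to\infty$. The measure of $E_n$ tends to $0$. As $g$ is arbitrary, $r_n(T^*,.)\to d$ in $L^1(B)$. For $n_0$ large, the same holds for $(\log N)^{-1}\sum_{n=n_0}^Nr_n(T^*,.)/n$. These averages thus tend to $d$ along a subsequence at almost every point of $B$, whereas those of $T$ have upper limit at most $d-2$.\hfill$\Box$\\

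\textbf{Remark C:} The proof locates the two units. Replacing $\nu$ by its potential makes the Bayes rule minimax, and costs at most a factor of order $r^2$ in the mass of a ball of radius $r$. The exponent $2$ is the order of the generator of the form (\ref{form}).\hfill$\Box$

\section{\textbf{Conclusion.}}

The potential theory of the error structure of Bouleau and Chorro has a statistical meaning at first order. In a regular model with the Fisher loss, the accuracy $J^{-1}$ can be improved for free exactly on the countable unions of sets of Assouad codimension greater than two. Where an estimator gains more than two units, part of this gain can be made free, and almost all of it when it is large.

We have obtained the exact price $2$ only in logarithmic average. We do not know whether theorem \ref{stein} holds with $\gamma(D)=D-2$, as it does for subspaces. Its proof goes through duality, so it also remains to find computable rules for the sets of remark A i). Finally, $\gamma$ does not depend on the dimension, which suggests looking for a similar statement on the Wiener space.

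\end{document}
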